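# Linear Convergence of Primal-Dual Proximal Algorithms: Arbitrary and Random Linear Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what must be assumed about convex cost functions for fully split primal-dual algorithms to converge linearly, uniformly over bounded sets of initial points. First, we let the costs be separable sums drawn from two given families, and let the linear mapping and the linear data be arbitrary. Apart from trivial families, exactly four maximal assumptions guarantee linear convergence on every instance with a primal-dual solution. One of them contains the piecewise linear-quadratic functions. Second, we fix arbitrary convex costs and perturb only the linear mapping. For almost every mapping, convergence is linear provided that a primal-dual solution exists and the coupling term is nonzero at the solution of least norm. Under Gaussian perturbations we bound the error bound constant, with high probability, by a polynomial in the dimensions, the inverse noise level and the inverse normalized coupling term. This bound holds for arbitrary maximally monotone operators.

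## 1 Introduction

The subject of this paper is the convex problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \varphi(x)+\chi(Lx),\qquad \varphi=f+g,\quad \chi=h\,\square\,l, \tag{1}$$

in which $g,h$ are proximable, $f,l^*$ are smooth, and $L\in\mathbb R^{r\times n}$. Its primal-dual solutions are the zeros of

$$T(x,u)=\big(\partial\varphi(x)+L^\top u,\ \partial\chi^*(u)-Lx\big). \tag{2}$$

In applications the functions are modeling choices, whereas $L$ is data. A typical case is

$$\underset{x=(x_1,\dots,x_N)}{\text{minimize}}\ \ \sum_{i=1}^N\varphi_i(x_i)+\langle c,x\rangle+\sum_{j=1}^m\chi_j(L_jx-b_j), \tag{3}$$

with regularizers $\varphi_i$ and losses $\chi_j$ taken from a fixed catalog.

Latafat and Patrinos [13] unified many splitting methods for (1), including those of Chambolle and Pock, Condat, and Vũ [5, 6, 23]. They proved linear convergence when $T$ is metrically subregular, and gave four sufficient conditions. Two of these can be imposed on the functions without reference to $L$ or to the solution set. One is strong subregularity of $\partial\varphi$ and $\partial\chi^*$. The other, which rests on Robinson's theorem [19], is that the costs are piecewise linear-quadratic (PLQ). Further conditions are known for smooth losses [17, 22, 25, 9]. Two questions arise: what is the complete list of such assumptions, and is any of them needed for a typical $L$?

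Theorem 2.3 answers the first question for the model (3), with any number of blocks and arbitrary data $(L,b,c)$. Once trivial catalogs are excluded, there are exactly four maximal assumptions. Sufficiency in three of the four cases is close to the results just cited, and our argument uses the familiar combination of quadratic growth with Hoffman's bound [10, 25, 9]. The main point is that the list is exhaustive. Recent work characterizes subregularity, or isolated calmness, for a given instance [7, 11, 14, 18], and local rates are known under partial smoothness and nondegeneracy [15]. We know of no earlier classification of the functions themselves.

Theorem 2.4 addresses the second question. For arbitrary convex costs and almost every $L$, no regularity is needed, provided that the least-norm zero of $T$ exists and satisfies $\langle Lx^\star,u^\star\rangle\ne0$. The theorem is quantitative, in the sense of smoothed analysis [21]. Classical genericity results, such as Mignot's theorem [20, Thm. 12.65] and the semialgebraic theory of [8], perturb $b$ and $c$. They do not apply when these are fixed, as $c=0$ is in regression. The closest quantitative results are those of Anagnostides and Sandholm [2] for matrix games on simplices and of Xiong [24] for a random model of linear programs. Both use polyhedral structure. Our proof instead finds monotone mappings hidden in the dependence of the solution on $L$.

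Section 2 states the two theorems. Section 3 reduces linear convergence to subregularity. Sections 4 and 5 treat arbitrary and random linear mappings, respectively.

### Notation and Background

Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For $S\succ0$ let $\|z\|_S^2=\langle z,Sz\rangle$. Distances to a set are written $d(\cdot,X)$ and $d_S(\cdot,X)$. All cost functions are proper, closed and convex. The symbols $\varphi^*$, $\square$ and $\iota_X$ denote the conjugate, infimal convolution and indicator. For a family $\mathcal G$ of functions, $\mathcal G^*=\{\varphi^*\mid\varphi\in\mathcal G\}$.

The operator $T$ is *subregular* at $z^\star\in\operatorname{zer}T$ if $d(z,\operatorname{zer}T)\le\kappa\,d(0,Tz)$ for some $\kappa$ and all $z$ near $z^\star$. A set is *polyhedral near* a point if it agrees with a polyhedron on a neighborhood of that point. Standard facts on monotone operators are taken from [4, 20].

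## 2 Two Criteria for Linear Convergence

**Assumption I.** *The functions $g,h,l$ are proper, closed and convex. The functions $f$ and $l^*$ are convex and differentiable on the whole space, and their gradients have Lipschitz constants $\beta_f$ and $\beta_l$.*

In particular $\chi$ is closed and $\chi^*=h^*+l^*$. We study the following family of methods, with $z^k=(x^k,u^k)$.

> **Algorithm 1** (the framework of [13])
>
> $\bar x^k=\operatorname{prox}_g^{\Gamma^{-1}}\big(x^k-\Gamma L^\top u^k-\Gamma\nabla f(x^k)\big)$
>
> $\bar u^k=\operatorname{prox}_{h^*}^{\Sigma^{-1}}\big(u^k+\Sigma L((1-\theta)x^k+\theta\bar x^k)-\Sigma\nabla l^*(u^k)\big)$
>
> $x^{k+1}=x^k+\lambda\big(\bar x^k-x^k-\mu(2-\theta)\Gamma L^\top(\bar u^k-u^k)\big)$
>
> $u^{k+1}=u^k+\lambda\big(\bar u^k-u^k+(1-\mu)(2-\theta)\Sigma L(\bar x^k-x^k)\big)$

Here $\operatorname{prox}_g^{\Gamma^{-1}}=(\mathrm{Id}+\Gamma\partial g)^{-1}$. The parameters obey the convergence condition of [13].

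**Assumption II.** *We have $\theta\ge0$, $\mu\in[0,1]$, $\lambda\in(0,2)$, $\Gamma,\Sigma\succ0$ and, with $\omega=\mu-(1-\mu)(1-\theta)-\theta/\lambda$,*

$$\begin{pmatrix}(\frac2\lambda-1)\Gamma^{-1}-(1-\mu)(1-\theta)(2-\theta)L^\top\Sigma L-\frac{\beta_f}{2\lambda}\mathrm{Id}&\omega L^\top\\ \omega L&(\frac2\lambda-1)\Sigma^{-1}-\mu(2-\theta)L\Gamma L^\top-\frac{\beta_l}{2\lambda}\mathrm{Id}\end{pmatrix}\succ0 .$$

Both assumptions are in force whenever Algorithm 1 is mentioned. If $\operatorname{zer}T\neq\emptyset$, the iterates converge to some $z^\infty\in\operatorname{zer}T$ [13, Thm. 3.4].

**Definition 2.1.** *Let $\operatorname{zer}T\ne\emptyset$. Algorithm 1* converges linearly *if for each bounded set there are $c>0$ and $q\in(0,1)$ such that $\|z^k-z^\infty\|\le c\,q^k\,d(z^0,\operatorname{zer}T)$ for all $k$ and all $z^0$ in that set.*

This is a uniform notion. Its failure does not exclude linear convergence of individual sequences; see [11].

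For $\bar a\in\partial\varphi(\bar x)$ consider the gap

$$B(x)=\varphi(x)-\varphi(\bar x)-\langle\bar a,x-\bar x\rangle\ge0,$$

whose zero set is $D=\partial\varphi^*(\bar a)$. Call a direction $w$ *flat* at $(\bar x,\bar a)$ if $B(\bar x+t_kw_k)=o(t_k^2)$ for some $t_k\downarrow0$ and $w_k\to w$. In other words, the second subderivative vanishes at $w$. Call $w$ *feasible* if $\bar x+tw\in D$ for some $t>0$. Feasible directions are flat.

**Definition 2.2.** *A function belongs to $\mathsf S$ if, at every point of the graph of its subdifferential, the only flat direction is zero. It belongs to $\mathsf P$ if, at every such point, every flat direction is feasible.*

Thus $\mathsf S\subset\mathsf P$. Given families $\mathcal G,\mathcal H$ of functions on Euclidean spaces, an *instance over* $(\mathcal G,\mathcal H)$ is a problem (1) with

$$\varphi(x)=\sum_i\varphi_i(x_i)+\langle c,x\rangle,\qquad\chi(y)=\sum_j\chi_j(y_j-b_j),$$

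where $\varphi_i\in\mathcal G$ and $\chi_j\in\mathcal H$. The sums are finite, repetitions are allowed, and $L,b,c$ are arbitrary.

**Theorem 2.3 (Arbitrary linear mappings).** *Suppose that each of $\mathcal H$ and $\mathcal G^*$ contains a function that is not affine. Then Algorithm 1 converges linearly on every instance over $(\mathcal G,\mathcal H)$ with $\operatorname{zer}T\ne\emptyset$ if and only if both of the following hold:*

*(i) (Primal condition) $\mathcal G\subset\mathsf S$ or $\mathcal G\cup\mathcal H\subset\mathsf P$.*

*(ii) (Dual condition) $\mathcal H\subset\mathsf S^*$ or $\mathcal G\cup\mathcal H\subset\mathsf P^*$.*

The excluded families are trivial: every loss is affine on its whole space, or every regularizer has a one-point domain. The two alternatives give four cases, none of which contains another.

> **Case SS: $\mathcal G\subset\mathsf S$, $\mathcal H\subset\mathsf S^*$.** This is the strong subregularity condition of [13, Lem. 4.3(iii)], imposed at every point. The pair $(|\cdot|^{3/2},|\cdot|^3)$ falls under this case only.

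> **Case PS: $\mathcal G\subset\mathsf P$, $\mathcal H\subset\mathsf P\cap\mathsf S^*$.** This is the case of error bounds for smooth losses in the tradition of [17, 22, 25]. The Euclidean norm on $\mathbb R^2$ paired with the squared loss falls under this case only.

> **Case SP: $\mathcal G\subset\mathsf S\cap\mathsf P^*$, $\mathcal H\subset\mathsf P^*$.** This is the dual of PS. The square paired with the indicator of a disk falls under this case only.

> **Case PP: $\mathcal G\cup\mathcal H\subset\mathsf P\cap\mathsf P^*$.** This is the largest extension of the PLQ assumption of [13, Lem. 4.5]. It allows PLQ, logistic, exponential, entropy and log-determinant blocks in any combination. The pair $(|\cdot|,|\cdot|)$ falls under this case only.

For the second result let $A_1,A_2$ be maximally monotone operators on $\mathbb R^n,\mathbb R^r$, and put

$$T_L(x,u)=(A_1x+L^\top u,\ A_2u-Lx).$$

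This includes (2). Let $z^\star=(x^\star,u^\star)$ be the zero of $T_L$ of least norm, and define the *normalized coupling*

$$\tau(L)=\frac{|\langle Lx^\star,u^\star\rangle|}{\|L\|\,\|z^\star\|^2}\le\frac12 .$$

Set $\tau(L)=0$ if there is no zero or if the numerator vanishes. When $\tau(L)>0$, let $\kappa(L)\in[0,\infty]$ be the infimum of the constants $\kappa$ for which

$$\min\{\|z-z^\star\|,\|z^\star\|\}\le\kappa\|v\|\qquad\text{whenever }v\in T_Lz. \tag{4}$$

If $\kappa(L)$ is finite, then $z^\star$ is the only zero and $T_L$ is subregular there.

**Theorem 2.4 (Random linear mappings).** *There is an absolute constant $c_0$ with the following property. Fix maximally monotone $A_1,A_2$, a matrix $\bar L$ and $\nu>0$. Let $L=\bar L+\nu G$, where $G$ has independent standard Gaussian entries. For all $\tau,\kappa>0$, the event*

$$\tau(L)>\tau\quad\text{and}\quad\kappa(L)>\kappa$$

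*is contained in a Borel set of probability at most*

$$\frac{c_0\sqrt{nr}}{\tau^5\,\nu\,\kappa}.$$

The resulting iteration bound is given in Corollary 5.4.

## 3 Linear Convergence and Metric Subregularity

We use two facts from [13, Thm. 3.4 and Sec. 4]. Write $T=A+M+C$, with $A=\partial g\times\partial h^*$, $M(x,u)=(L^\top u,-Lx)$ and $C=(\nabla f,\nabla l^*)$. First, Algorithm 1 has the form

$$\bar z^k=(H+A)^{-1}(H-M-C)z^k,\qquad z^{k+1}=z^k+S^{-1}(H+M^\top)(\bar z^k-z^k), \tag{5}$$

where $H+H^\top\succ0$ and $S\succ0$. Second, for some $W\succ0$ and all $z^\star\in\operatorname{zer}T$,

$$\|z^{k+1}-z^\star\|_S^2\le\|z^k-z^\star\|_S^2-\|z^k-\bar z^k\|_W^2. \tag{6}$$

Let $\vartheta$ be the Lipschitz constant of $H-M-C$. By (5),

$$d(0,T\bar z^k)\le\vartheta\|z^k-\bar z^k\|. \tag{7}$$

Equivalences of the following kind are known [16, 11]. We include the short proof for Algorithm 1.

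**Lemma 3.1.** *Let $Z=\operatorname{zer}T\ne\emptyset$. Algorithm 1 converges linearly if and only if $T$ is subregular at every point of $Z$.*

*Proof.* Assume subregularity. For $z^0$ in a bounded set, (6) keeps all $z^k,\bar z^k$ in a compact set. On that set $d(z,Z)\le\kappa\,d(0,Tz)$ for a single $\kappa$, because a violating sequence would accumulate at a zero where subregularity fails. By (7),

$$d(z^k,Z)\le(1+\kappa\vartheta)\|z^k-\bar z^k\|.$$

Now (6) gives $d_S(z^{k+1},Z)\le q\,d_S(z^k,Z)$ with $q<1$. It also gives $\|z^k-z^\infty\|_S\le2d_S(z^k,Z)$.

Conversely, take $c,q$ for a ball around $z^\star\in Z$ and fix $k$ with $cq^k\le\frac12$. On this ball $d(z^0,Z)\le2\|z^k-z^0\|$. The mapping $(H+A)^{-1}$ is Lipschitz continuous, and hence so is the iteration (5). Thus $\|z^k-z^0\|$ is at most a constant times $\|\bar z^0-z^0\|$. If $v\in Tz^0$, then $z^0=(H+A)^{-1}((H-M-C)z^0+v)$, so $\|\bar z^0-z^0\|$ is at most a constant times $\|v\|$. □

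## 4 Convergence Analysis for Arbitrary Linear Mappings

Flatness can be read from the graph of $\partial\varphi$. A direction $w$ is flat at $(\bar x,\bar a)$ exactly when there are $t_k\downarrow0$ and $a_k\in\partial\varphi(x_k)$ with

$$x_k=\bar x+t_kw+o(t_k),\qquad a_k=\bar a+o(t_k). \tag{8}$$

Indeed, (8) implies $B(x_k)\le\langle a_k-\bar a,x_k-\bar x\rangle=o(t_k^2)$. Conversely, put $y_k=\bar x+t_kw_k$, $x_k=\operatorname{prox}_B(y_k)$ and $a_k=\bar a+y_k-x_k$, and use $\|y_k-x_k\|^2\le2B(y_k)$.

The next lemma shows that the definition of $\mathsf P$ forces both polyhedrality and quadratic growth. The latter is equivalent to subregularity of the subdifferential [3]. The geometric fact behind the polyhedrality is due to Klee [12].

**Lemma 4.1.** *A function $\varphi$ belongs to $\mathsf P$ if and only if, at every $(\bar x,\bar a)\in\operatorname{gra}\partial\varphi$, the set $D$ is polyhedral near $\bar x$ and*

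$$B(x)\ge c\,d^2(x,D)\qquad\text{for some }c>0\text{ and all }x\text{ near }\bar x. \tag{9}$$

*It belongs to $\mathsf S$ if and only if, in addition, $D=\{\bar x\}$ at every such point.*

*Proof.* Under (9) a flat direction is tangent to $D$, and tangent directions to a polyhedron are feasible. For the converse let $\varphi\in\mathsf P$. Note that $B$ is unchanged if $\bar x$ is replaced by another point of $D$.

*Polyhedrality.* Tangent directions to $D$ are flat, so $\mathbb R_+(D-p)$ is closed for every $p\in D$. Put $K=\mathbb R_+(D-\bar x)$. For $w\in K$ and small $t>0$ we have $K+\mathbb Rw=\mathbb R_+(D-\bar x-tw)$. Hence

$$K+\mathbb Rw\ \text{ is closed for every }w\in K. \tag{10}$$

We show that every convex cone satisfying (10) is polyhedral, by downward induction on $\dim(K\cap-K)$. Subspaces are polyhedral. Otherwise factor out $K\cap-K$, so that $K$ has a compact convex base $Q$. For $w\in Q$ the cone $K+\mathbb Rw$ again satisfies (10), because

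$$K+\mathbb Rw+\mathbb Rw'=K+\mathbb R(w+w')\qquad(w'\in K).$$

Its lineality space is larger, so it is polyhedral by induction. Hence its section $\mathbb R_+(Q-w)$ is polyhedral.

A convex set whose cone of feasible directions at a point is finitely generated agrees, near that point, with the translated cone. Therefore the extreme points of $Q$ accumulate nowhere in $Q$. They are finite in number, so $K$ is polyhedral, and $D$ agrees with $\bar x+K$ near $\bar x$.

*Growth.* If (9) fails, there are $x_k\to\bar x$ with $t_k=d(x_k,D)>0$ and $B(x_k)=o(t_k^2)$. Let $p_k$ be the projection of $x_k$ onto $D$. After passing to a subsequence, $w_k=(x_k-p_k)/t_k$ converges to a unit vector $w$, and all $p_k-\bar x$ lie in the relative interior of one face $F$ of $K$.

Fix $p\in\bar x+\operatorname{ri}F$ close to $\bar x$. For large $k$ the normal cones to $D$ at $p$ and $p_k$ coincide, so $w$ is normal to $D$ at $p$. Also $2p-p_k\in D$ for large $k$, since these points lie in $\bar x+\operatorname{span}F$ and tend to $2p-\bar x\in\bar x+\operatorname{ri}F$. By convexity,

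$$B\big(p+\tfrac12t_kw_k\big)\le\tfrac12B(x_k)+\tfrac12B(2p-p_k)=o(t_k^2).$$

Thus $w$ is flat at $(p,\bar a)$. A nonzero normal is not feasible, which is a contradiction.

The statement about $\mathsf S$ follows because $D=\{\bar x\}$ means that only the zero direction is feasible. □

Membership in these classes is usually easy to verify.

**Lemma 4.2.**

*(i) The classes $\mathsf S,\mathsf P,\mathsf S^*,\mathsf P^*$ are closed under translation, addition of linear functions, and separable sums.*

*(ii) Convex PLQ functions belong to $\mathsf P\cap\mathsf P^*$. Legendre functions that are $C^2$ with positive definite Hessian on the interior of their domain belong to $\mathsf S\cap\mathsf S^*$.*

*(iii) Let $f$ have a Lipschitz gradient. If $f,g\in\mathsf P$, then $f+g\in\mathsf P$. If $g\in\mathsf P^*$, then $f+g\in\mathsf P^*$.*

*Proof.* For the sums in (i) and (iii), the gap is the sum of the nonnegative gaps of the summands. A flat direction of the sum is therefore flat for each summand. This proves the first claim of (iii). It also proves (i), since conjugation preserves separable sums and exchanges translations with linear terms.

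For a PLQ function the graph of the subdifferential is a finite union of polyhedra [20, Prop. 12.30]. Every tangent direction to such a union points along a segment in it, so (8) gives the first claim of (ii). For the second, Taylor's formula excludes nonzero flat directions, and the hypotheses pass to the conjugate.

Finally, by (8), flatness of $w$ for $(f+g)^*$ means that $a_k\in\partial(f+g)(x_k)$ with $a_k=\bar a+t_kw+o(t_k)$ and $x_k=\bar x+o(t_k)$. Since $\nabla f(x_k)=\nabla f(\bar x)+o(t_k)$, the direction $w$ is flat for $g^*$. It is then feasible for $g^*$, and so for $(f+g)^*$. □

In particular, problem (1) falls under Case PP whenever $f,g,h$ and $l^*,h^*,g^*$ belong to $\mathsf P$.

**Lemma 4.3 (Sufficiency).** *Suppose that $\varphi\in\mathsf S$ or $\varphi,\chi\in\mathsf P$. Suppose also that $\chi^*\in\mathsf S$ or $\varphi^*,\chi^*\in\mathsf P$. Then, for every $L$, the operator $T$ is subregular at each of its zeros.*

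*Proof.* Fix a zero $z^\star$, and set $a^\star=-L^\top u^\star$ and $y^\star=Lx^\star$. The set of saddle points is a product, so $\operatorname{zer}T=X^\star\times U^\star$ with

$$X^\star=\{x\in\partial\varphi^*(a^\star)\mid Lx\in\partial\chi^*(u^\star)\},\qquad U^\star=\{u\in\partial\chi(y^\star)\mid -L^\top u\in\partial\varphi(x^\star)\}. \tag{11}$$

By Lemma 4.1, $\operatorname{zer}T$ is polyhedral near $z^\star$.

It suffices to consider $z$ near $z^\star$ and small $v=(v_1,v_2)\in Tz$. Put $a=v_1-L^\top u\in\partial\varphi(x)$ and $y=v_2+Lx\in\partial\chi^*(u)$. Let $B_\varphi,B_{\varphi^*},B_\chi,B_{\chi^*}$ be the gaps at the graph points given by $z^\star$. The Fenchel equality yields

$$\begin{aligned}\Phi:=\langle z-z^\star,v\rangle&=\langle x-x^\star,a-a^\star\rangle+\langle u-u^\star,y-y^\star\rangle\\&=B_\varphi(x)+B_{\varphi^*}(a)+B_\chi(y)+B_{\chi^*}(u).\end{aligned}$$

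If $\varphi\in\mathsf S$, then (9) bounds $\|x-x^\star\|$ by a multiple of $\sqrt\Phi$. If $\varphi,\chi\in\mathsf P$, Hoffman's bound, applied to the local polyhedra in (11), bounds $d(x,X^\star)$ by a multiple of

$$d(x,\partial\varphi^*(a^\star))+d(y,\partial\chi^*(u^\star))+\|v_2\|,$$

and (9) applies to both distances. The dual variable is treated in the same way. With $\delta=d(z,\operatorname{zer}T)$ we obtain, for a constant $c$,

$$\delta\le c\,(\sqrt\Phi+\|v\|). \tag{12}$$

Let $\hat z$ be the projection of $z$ onto $\operatorname{zer}T$. By polyhedrality, $2\hat z-z^\star$ is also a zero when $z$ is close to $z^\star$. Monotonicity gives $\langle z-2\hat z+z^\star,v\rangle\ge0$, that is,

$$\Phi\le2\langle z-\hat z,v\rangle\le2\delta\|v\|.$$

Together with (12), this gives $\delta\le2(c^2+c)\|v\|$. □

*Proof of Theorem 2.3.* Sufficiency follows from Lemmas 3.1, 4.2(i) and 4.3. For necessity, Lemma 3.1 lets us assume that $T$ is subregular at every zero of every instance.

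We use the following test. Let $\varphi_0\in\mathcal G$, and let $\chi_0$ be a separable sum of members of $\mathcal H$. Fix $\bar a\in\partial\varphi_0(\bar x)$, $\bar u\in\partial\chi_0(\bar y)$ and any $L$. Choose $b=L\bar x-\bar y$ and $c=-\bar a-L^\top\bar u$. Then $(\bar x,\bar u)$ solves the resulting instance, and

$$X^\star=\{x\in\partial\varphi_0^*(\bar a)\mid\bar y+L(x-\bar x)\in\partial\chi_0^*(\bar u)\}.$$

Suppose that $w$ is flat for $\varphi_0$, that $Lw$ is flat for $\chi_0$, and that one of them is feasible. Then (8) holds for both with a common sequence $t_k$, giving graph points $(x_k,a_k)$ and $(y_k,u_k)$. The vector

$$\big(a_k-\bar a+L^\top(u_k-\bar u),\ \ y_k-\bar y-L(x_k-\bar x)\big)\in T(x_k,u_k)$$

is $o(t_k)$. Subregularity therefore implies

$$d(\bar x+t_kw,X^\star)=o(t_k). \tag{13}$$

*Step 1: $\mathcal G\subset\mathsf P$.* Suppose that $\varphi_0\in\mathcal G$ has a flat direction $w$ that is not feasible. Take $\chi_1\in\mathcal H$ that is not affine, and any of its subgradients $\bar u_1$. The closed convex set $D_1=\partial\chi_1^*(\bar u_1)$ is nonempty and is not the whole space. Choose a boundary point $\bar y_1$ and a nonzero outward normal $e$ there, so that $\bar y_1+te\notin D_1$ for all $t>0$.

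Let $\pi_1,\dots,\pi_m$ span $w^\perp$, with $\pi_1=0$ if that space is trivial. Let $\chi_0$ consist of $2m$ copies of $\chi_1$, each based at $(\bar y_1,\bar u_1)$. Let the blocks of $L$ be $\pm e\pi_j^\top$. Then $Lw=0$ and $X^\star\subset\bar x+\mathbb Rw$. Since $w$ is not feasible, in fact $X^\star\subset\bar x-\mathbb R_+w$. This contradicts (13).

*Step 2: if $\mathcal G\not\subset\mathsf S$, then $\mathcal H\subset\mathsf P$.* By Step 1, some $\varphi_0\in\mathcal G$ has a feasible unit direction $w$. Suppose that $\chi_0\in\mathcal H$ has a flat direction $e$ that is not feasible, and take $L=ew^\top$. Then $Lw=e$ and $X^\star\subset\{x\mid\langle w,x-\bar x\rangle\le0\}$. This again contradicts (13).

The two steps prove (i). The substitution $(\varphi,\chi,L)\mapsto(\chi^*,\varphi^*,-L^\top)$ only exchanges the two components of $T$. It maps the instances over $(\mathcal G,\mathcal H)$ onto those over $(\mathcal H^*,\mathcal G^*)$. Condition (i) for the latter pair is (ii). □

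*Example 1.* The Euclidean norm on $\mathbb R^p$, $p\ge2$, belongs to $\mathsf P$, because its flat directions are radial and feasible. It does not belong to $\mathsf P^*$, because a ball is not polyhedral. Hence, with a group lasso regularizer, convergence is linear on all solvable instances for the squared, Huber and logistic losses. It fails to be linear on some instance for the hinge loss, the absolute loss, or equality constraints. The nuclear norm on $\mathbb R^{2\times2}$ is not in $\mathsf P$, since $\partial\varphi^*(\mathrm{Id})$ is the positive semidefinite cone. For it, linear convergence fails on some instance with every loss that is not affine. A failure of the error bound for the nuclear norm with a particular smooth loss was found in [25].

## 5 Convergence Analysis for Random Linear Mappings

We start with a maximal inequality. Its Jacobian estimate follows the idea behind the bounded variation of monotone mappings [1].

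**Lemma 5.1.** *Let $O\subset\mathbb R^n$ be open, and let $F:O\to\mathbb R^n$ be continuous and monotone with $\|F\|<\Lambda$. Let $w\sim N(\bar w,\nu^2\mathrm{Id})$ and $\xi\sim N(0,\mathrm{Id})$ be independent. For $K>0$, the probability that $w\in O$ and*

$$\|F(w+t\xi)-F(w)\|>K|t|\quad\text{for some }t\text{ with }w+t\xi\in O$$

*is at most $8\Lambda\sqrt n/(\nu K)$.*

*Proof.* By rescaling, take $\bar w=0$ and $\nu=1$. Suppose first that $F$ is smooth on $\mathbb R^n$, with $\|F\|\le\Lambda$.

Let $\mathcal B$ be the centered ball of radius $\rho$, and put $\varepsilon=\rho/(n\Lambda)$. The mapping $\mathrm{Id}+\varepsilon F$ is injective and sends $\mathcal B$ into $(1+\frac1n)\mathcal B$. Monotonicity gives

$$(\mathrm{Id}+\varepsilon F')^\top(\mathrm{Id}+\varepsilon F')\succeq\mathrm{Id}+\varepsilon^2F'^\top F',$$

so $|\det(\mathrm{Id}+\varepsilon F')|\ge\varepsilon\|F'\|_F$. A change of variables yields

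$$\int_{\mathcal B}\|F'\|_F\le\frac3\varepsilon\operatorname{vol}\mathcal B=3\Lambda\operatorname{area}(\partial\mathcal B).$$

The Gaussian density $p(\|w\|)$ satisfies $p(s)=\int_s^\infty\rho\,p(\rho)\,d\rho$. Integrating over $\rho$ with weight $\rho\,p(\rho)$, we obtain

$$\mathbb E\|F'(w)\xi\|\le\mathbb E\|F'(w)\|_F\le3\Lambda\,\mathbb E\|w\|\le3\Lambda\sqrt n. \tag{14}$$

Now condition on $\xi$ and on the component $w_\perp$ of $w$ orthogonal to it. Then $w=w_\perp+s\xi$, where $s$ has a Gaussian density with maximum $\|\xi\|/\sqrt{2\pi}$. Put $\Psi(s)=F(w_\perp+s\xi)$. Any $t$ in the stated event has $|t|<2\Lambda/K$.

Consider an interval $I$. Remove the points within $2\Lambda/K$ of its endpoints, and apply the one-dimensional Hardy–Littlewood inequality to the rest. The points $s\in I$ at which the event occurs have measure at most $(4\Lambda+2\int_I\|\Psi'\|)/K$. Integrate this over the superlevel sets $I$ of the density and take expectations. By (14) the probability is at most

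$$\big(4/\sqrt{2\pi}+6\big)\Lambda\sqrt n/K\le8\Lambda\sqrt n/K.$$

For general $F$ with $O\neq\emptyset$, take a maximally monotone extension of $F^{-1}$. Add the normal cone of the closed ball of radius $\Lambda$, and invert. The result is a maximally monotone extension of $F$ with range in that ball, and hence with full domain. It equals $F$ on $O$ by continuity. Mollifying its least-norm selection gives smooth monotone mappings, bounded by $\Lambda$, that converge to $F$ pointwise on $O$. Fatou's lemma completes the proof. □

For the next lemma assume that $A_1,A_2$ are strongly monotone. Then $T_L$ has a unique zero $z(L)=(x(L),u(L))$, which is continuous in $L$. The solution need not depend monotonically on $L$, but certain ratios do.

**Lemma 5.2 (Monotone ratios).** *Fix $L_0$, $\xi\in\mathbb R^n$ and $\eta\in\mathbb R^r$. Each of the following mappings is monotone on the open set where its denominator is positive:*

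$$w\mapsto-\frac{x(L_0+\eta w^\top)}{\langle\eta,u(L_0+\eta w^\top)\rangle},\qquad y\mapsto\frac{u(L_0+y\xi^\top)}{\langle\xi,x(L_0+y\xi^\top)\rangle},\qquad t\mapsto-\frac{\langle\xi,x(L_0+t\eta\xi^\top)\rangle}{\langle\eta,u(L_0+t\eta\xi^\top)\rangle}.$$

*Proof.* Let $(x,u)=z(L)$ and $(x',u')=z(L+E)$. Then $(-E^\top u',Ex')\in T_L(x',u')$, and monotonicity of $T_L$ gives

$$\langle Ex,u'\rangle\ge\langle Ex',u\rangle.$$

For $E=\eta w^\top$ divide by $\langle\eta,u\rangle\langle\eta,u'\rangle$. For $E=y\xi^\top$ divide by $\langle\xi,x\rangle\langle\xi,x'\rangle$. The third claim is the first with $w=t\xi$. □

These ratios determine the solution only up to a scalar factor. The coupling term controls that factor.

**Lemma 5.3 (Radial estimate).** *Let $0\in T_Lz^\star$ and $|\langle Lx^\star,u^\star\rangle|\ge\tau\|L\|\|z^\star\|^2>0$. If $v\in T_Lz$, then*

$$\tau\|z-z^\star\|\le\|v\|/\|L\|+2\,d(z,\mathbb Rz^\star).$$

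*Proof.* Put $\Delta=(\Delta_x,\Delta_u)=z-z^\star$. Monotonicity of $A_1$ and of $A_2$ gives

$$\langle\Delta_x,v_1-L^\top\Delta_u\rangle\ge0,\qquad\langle\Delta_u,v_2+L\Delta_x\rangle\ge0.$$

Hence $|\langle L\Delta_x,\Delta_u\rangle|\le\|\Delta\|\|v\|$. Write $\Delta=\rho z^\star+e$ with $e\perp z^\star$, so that $\|e\|=d(z,\mathbb Rz^\star)$. Expanding, and using $\tau\le\frac12$,

$$\frac{|\langle L\Delta_x,\Delta_u\rangle|}{\|L\|}\ge\tau(\|\Delta\|^2-\|e\|^2)-\|\Delta\|\|e\|-\tfrac12\|e\|^2\ge\tau\|\Delta\|^2-2\|\Delta\|\|e\|.$$

The two estimates prove the claim. □

*Proof of Theorem 2.4.* The symbol $\lesssim$ hides absolute constants only. We may take $\tau<\frac12$. In Steps 1–3, $A_1$ and $A_2$ are strongly monotone. Set $s=1/50$ and $\Lambda=5/(s^2\tau)$, and let $K>0$ be chosen later.

*Step 1: the exceptional matrices.* Let $\xi,\eta$ be standard Gaussian vectors, independent of each other and of $L$. For a point $z=(x,u)$ write $\alpha=\langle\xi,x\rangle$ and $\beta=\langle\eta,u\rangle$, with primes and stars matching those on $z$. Define the open cone

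$$\mathcal K=\{z\mid\max(\|z\|,\alpha,\beta)<\Lambda\min(\alpha,\beta)\}.$$

Put $z^\star=z(L)$ and $z'=z(L+t\eta\xi^\top)$. Call $(\xi,\eta)$ *bad* for $L$ if, for some $t$, both $z^\star$ and $z'$ lie in $\mathcal K$ and one of

$$e_1=\frac{x'}{\beta'}-\frac{x^\star}{\beta^\star},\qquad e_2=\frac{u'}{\alpha'}-\frac{u^\star}{\alpha^\star},\qquad e_3=\frac{\alpha'}{\beta'}-\frac{\alpha^\star}{\beta^\star}$$

has norm greater than $K|t|$. This is an open condition on $(L,\xi,\eta)$.

Given $\eta$, write $L=L_0+\eta w^\top$ with $w=L^\top\eta/\|\eta\|^2$. Then $w$ is Gaussian with covariance $(\nu/\|\eta\|)^2\mathrm{Id}$ and is independent of $(L_0,\xi)$. Apply Lemma 5.1 to the first mapping of Lemma 5.2 on the set $\{\|x\|<\Lambda\beta\}$, which does not depend on $\xi$. Averaging over $\eta$ shows that a violation by $e_1$ has probability at most $8\Lambda\sqrt{nr}/(\nu K)$. The same holds for $e_2$.

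For $e_3$, condition on $\xi$, $\eta$ and the component of $L$ orthogonal to $\eta\xi^\top$. The remaining scalar coordinate has standard deviation $\nu/(\|\xi\|\|\eta\|)$. Apply Lemma 5.1 in dimension one to the third mapping on $\{|\alpha|<\Lambda\beta\}$. The auxiliary Gaussian in that lemma has modulus at least one with probability above $0.3$, so it costs only a constant factor. Altogether,

$$\mathbb P\big((\xi,\eta)\text{ is bad for }L\big)\lesssim\Lambda\sqrt{nr}/(\nu K).$$

Let $\mathcal E$ be the Borel set of matrices $L$ for which bad pairs have probability greater than $1/10$, or $\|L\|<\sqrt{nr}/K$. By Markov's inequality and the bound $\|L\|\ge|L_{11}|$,

$$\mathbb P(\mathcal E)\lesssim\frac{\sqrt{nr}}{\tau\nu K}. \tag{15}$$

Fix $L\notin\mathcal E$ with $\tau(L)>\tau$. Dividing all points and residuals by $\|z^\star\|$, we may assume $\|z^\star\|=1$. Then $\|x^\star\|,\|u^\star\|\ge\tau$. Call $(\xi,\eta)$ *admissible* if it is not bad and

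$$s\tau\le\alpha^\star,\beta^\star\le1/s,\qquad\|\xi\|\le\sqrt n/s,\qquad\|\eta\|\le\sqrt r/s.$$

Admissible pairs have probability at least $(\frac12-0.4s)^2-4s^2-\frac1{10}>0.14$.

*Step 2: the solution along an admissible line.* Fix an admissible pair. We claim that there is an absolute $c_1>0$ such that, for $|t|\le c_1\tau^2/K$,

$$\frac{\alpha'}{\alpha^\star},\ \frac{\beta'}{\beta^\star}\in[\tfrac12,2],\qquad\|z'\|\le2, \tag{16}$$

and

$$\|z'-z^\star\|\lesssim K|t|/\tau^2. \tag{17}$$

Suppose that (16) holds at $t$. Then $z^\star,z'\in\mathcal K$, so $\|e_i\|\le K|t|$ for $i=1,2,3$. With $\rho=\beta'/\beta^\star$ we have

$$\frac{\alpha'}{\alpha^\star}-\rho=\frac{\beta'e_3}{\alpha^\star},\qquad z'-\rho z^\star=\Big(\beta'e_1,\ \alpha'e_2+\frac{\beta'e_3}{\alpha^\star}u^\star\Big).$$

Both have norm $\lesssim K|t|/\tau$. Moreover,

$$v'=-t(\beta'\xi,-\alpha'\eta)\in T_Lz',\qquad\|v'\|\lesssim|t|\sqrt{nr}\le K|t|\|L\|. \tag{18}$$

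Lemma 5.3 now gives (17), and consequently $|\rho-1|\lesssim K|t|/\tau^2$. If $c_1$ is small, these bounds imply that (16) holds with strict inequalities. Thus the set of $t$ in the interval at which (16) holds is open, closed, and contains zero. This proves the claim.

*Step 3: the error bound.* Let $0\ne v\in T_Lz$; the case $v=0$ is covered by uniqueness. Put $\delta=\|z-z^\star\|$, and let $e=(e_x,e_u)$ be the component of $z$ orthogonal to $z^\star$. Then

$$\alpha\beta^\star-\beta\alpha^\star=\eta^\top E\xi,\qquad E=u^\star e_x^\top-e_ux^{\star\top}.$$

Since $\langle x^\star,e_x\rangle=-\langle u^\star,e_u\rangle$,

$$\|E\|_F^2=\|u^\star\|^2\|e_x\|^2+\|x^\star\|^2\|e_u\|^2+2\langle x^\star,e_x\rangle^2\ge\tau^2\|e\|^2.$$

As $E$ has rank at most two, $\|E\|\ge\tau\|e\|/\sqrt2$.

Each of the events $\|E\xi\|<s\|E\|$ and $|\eta^\top E\xi|<s\|E\xi\|$ has probability at most $0.8s$. The event $|\langle\eta,u-u^\star\rangle|>\delta/s$ has probability at most $s^2$. These add up to less than $0.14$. Hence there is an admissible pair, depending on $z$, with

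$$\tau\|e\|\lesssim|\alpha\beta^\star-\beta\alpha^\star|,\qquad|\beta|\lesssim1+\delta. \tag{19}$$

For this pair take $0<|t|\le c_1\tau^2/K$. Monotonicity of $T_L$ at $(z,v)$ and at the point $(z',v')$ of (18) gives

$$t(\alpha\beta'-\beta\alpha')\ge-\|z-z'\|\|v\|.$$

Multiplying by $\beta^\star/\beta'\in[\frac12,2]$, we find

$$-t(\alpha\beta^\star-\beta\alpha^\star)\le|t\beta\beta^\star e_3|+2(\delta+\|z'-z^\star\|)\|v\|.$$

Choose the sign of $t$ so that the left side is nonnegative, and divide by $|t|$. By (17) and (19),

$$\tau\|e\|\lesssim(1+\delta)K|t|+\frac{\delta\|v\|}{|t|}+\frac{K\|v\|}{\tau^2}.$$

Lemma 5.3 gives $\tau\delta\le K\|v\|+2\|e\|$. Thus, for an absolute constant $c_2$,

$$\tau^2\delta\le c_2\Big((1+\delta)K|t|+\frac{\delta\|v\|}{|t|}+\frac{K\|v\|}{\tau^2}\Big). \tag{20}$$

Suppose that $K\|v\|\le c_3\tau^4$, with $c_3$ a small absolute constant. Then $|t|=4c_2\|v\|/\tau^2$ is allowed, and $c_2K|t|\le\tau^2/4$. The terms containing $\delta$ on the right of (20) total at most $\tau^2\delta/2$, so $\delta\lesssim K\|v\|/\tau^4$. If instead $K\|v\|>c_3\tau^4$, then $1\lesssim K\|v\|/\tau^4$.

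In both cases (4) holds with constant $c_4K/\tau^4$, where $c_4$ is absolute. Taking $K=\tau^4\kappa/c_4$ in (15) proves the theorem for strongly monotone operators.

*Step 4: general operators.* Apply the result to $A_i+\frac1j\mathrm{Id}$, with zeros $z_j(L)$ and exceptional sets $\mathcal E_j$. By Fatou's lemma, $\liminf_j\mathcal E_j$ satisfies the same probability bound.

Let $L$ lie outside this set, with $\tau(L)>\tau$. The regularized zeros $z_j(L)$ converge to the least-norm zero $z^\star$ [4, Thm. 23.44]. For infinitely many $j$, therefore, $L\notin\mathcal E_j$ and the normalized coupling at $z_j(L)$ exceeds $\tau$. For these $j$ and all $v\in T_Lz$,

$$\min\{\|z-z_j(L)\|,\|z_j(L)\|\}\le\kappa\|v+z/j\|.$$

Letting $j\to\infty$ gives (4). □

*Example 2.* The hypothesis on the coupling cannot be dropped. For $\varphi(x)=(x-1)^4$ and $\chi\equiv0$, the operator $T$ is not subregular at its zero for any $L$.

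The order $1/(\nu\kappa)$ of the tail is also optimal. Let $n=r=1$, $\bar L=1$, $0<\varepsilon\le\nu$, and

$$\varphi(x)=x+\tfrac\varepsilon2x^2+\iota_{[1,2]}(x),\qquad\chi(y)=-y.$$

With probability at least a constant times $\varepsilon/\nu$ we have $L\in(1+\varepsilon,1+2\varepsilon)$. Then $z^\star=((L-1)/\varepsilon,-1)$, $\tau(L)>2/5$ and $\kappa(L)=1/\varepsilon$. We do not claim that the powers of $n$, $r$ and $\tau$ in Theorem 2.4 are optimal.

**Corollary 5.4 (Linear convergence for random mappings).** *Fix $f,g,h,l$ as in Assumption I.*

*(i) For Lebesgue-almost every $L$ with $\tau(L)>0$, the primal-dual solution is unique and Algorithm 1 converges linearly for all parameters satisfying Assumption II.*

*(ii) Let $L=\bar L+\nu G$ and $\ell=\|L\|+\beta_f+\beta_l$. Take $z^0=0$, $\Gamma=\gamma\mathrm{Id}$ and $\Sigma=\gamma\mathrm{Id}$, where $\gamma\ell$ is a sufficiently small constant depending only on $(\theta,\mu,\lambda)$. For $\tau,p\in(0,1)$ the following holds with probability at least $1-p$. If $\tau(L)>\tau$, then for every $\varepsilon\in(0,1)$ we have $\|z^k-z^\star\|\le\varepsilon\|z^\star\|$ after*

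$$O\Big(\Big(1+\frac{nr\,\ell^2}{\tau^{10}\nu^2p^2}\Big)\log\frac2\varepsilon\Big)$$

*iterations. The implied constant depends only on $(\theta,\mu,\lambda)$.*

*Proof.* For (i), let $\kappa\to\infty$ in Theorem 2.4 for each $\tau=1/j$, and use Lemma 3.1.

For (ii), apply the theorem with $\kappa=c_0\sqrt{nr}/(\tau^5\nu p)$. By the formulas in [13, Sec. 4], the matrices $\gamma H,\gamma S,\gamma W$ differ from $\mathrm{Id},\lambda^{-1}\mathrm{Id},(2-\lambda)\mathrm{Id}$ by $O(\gamma\ell)$. Hence Assumption II holds, $\vartheta=O(\ell)$, and (6) gives $\|\bar z^k-z^\star\|=O(\|z^\star\|)$. By (4) and (7),

$$\|z^k-z^\star\|\le O(1+\kappa\ell)\,\|z^k-\bar z^k\|.$$

By (6), each iteration removes a fraction at least a constant times $(1+\kappa\ell)^{-2}$ of $\|z^k-z^\star\|_S^2$. □

*Example 3.* The coupling condition has a simple meaning in standard models. In the first two below we assume that a primal-dual solution exists.

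*Regularized estimation.* Suppose that $\varphi(x)>\varphi(0)$ for $x\ne0$, as for any norm, and let $\chi$ be arbitrary. The subgradient inequality gives $-\langle Lx^\star,u^\star\rangle\ge\varphi(x^\star)-\varphi(0)$. So for almost every design matrix, either $0$ solves (1) or convergence is linear. This covers the regularizers and losses of Example 1, with $c=0$ and any fixed $b$.

*Conic programs.* Minimize $\langle c,x\rangle$ subject to $Lx=b$ over any closed convex cone. Complementarity gives $\langle Lx^\star,u^\star\rangle=-\langle c,x^\star\rangle$. For fixed $b$ and $c$, convergence is linear for almost every $L$ at which the optimal value is nonzero.

*Bilinear games.* Let $\varphi=\iota_X$ and $\chi^*=\iota_U$, where $X,U$ are arbitrary nonempty compact convex sets whose points have norms in $[\rho,1]$, with $\rho>0$. The coupling term is the value $V(L)$ of the game, so $\tau(L)\ge|V(L)|/(2\|L\|)$. Let $\xi_0,\eta_0$ be the unit vectors pointing to the least-norm points of $X,U$. Then $t\mapsto V(L+t\eta_0\xi_0^\top)$ increases at rate at least $\rho^2$, so $\mathbb P(|V(L)|\le p\rho^2\nu)\le p$. Also $\|L\|\le(\|\bar L\|+\nu\sqrt{nr})/p$ with probability at least $1-p$. With probability at least $1-3p$, the iteration count in Corollary 5.4(ii) is therefore $\log(2/\varepsilon)$ times a polynomial in $n$, $r$, $\|\bar L\|/\nu$, $1/\rho$ and $1/p$.
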